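# Horizon-Optimal Active Algorithms for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In active offline reinforcement learning (RL), a learner supplements logged data with transitions of its own choosing. Roy, Kushwaha and Dukkipati (2026) state a suboptimality bound of order $(\beta_T+H)\sqrt{\gamma_T/T}$ for this problem, where $H$ is the effective horizon, $\gamma_T$ is the information gain of a Gaussian process (GP), and $\beta_T$ grows like $\sqrt{\gamma_T}$. We show that no learner satisfies this bound under their assumptions. After moving the kernel assumption from $V^*$ to $Q^*$, we obtain guarantees with no factor $\beta_T$. For kernel transitions the bound is $\tilde O(\sqrt{H^3\gamma_T/T})$ at every budget $T$. It reduces the best known sample complexity from $H^7/\epsilon^2$ to $H^3/\epsilon^2$ for squared-exponential kernels, and from $H^{7+3d/\nu}/\epsilon^{2+d/\nu}$ to $H^{3+2d/\nu}/\epsilon^{2+d/\nu}$ for Matérn kernels. Both rates are optimal up to logarithms. The theorem also covers transitions that are only Lipschitz. Finally, we characterize how many queries a given offline dataset still requires.

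## 1. Introduction

Logged data rarely cover every decision that a good policy must make. When some further interaction is allowed, a GP posterior offers a natural way to direct it toward the gaps. *How many queries are needed, and how many does the log save?*

Roy et al. (2026, Theorem 4.1) assume that $V^*$ lies in a reproducing kernel Hilbert space (RKHS) and that transitions are $L_p$-Lipschitz. With $H=(1-\gamma)^{-1}$, they state that maximum-variance sampling achieves

$$J(\pi^*)-J(\pi_T)\le C\big(\beta_T+\gamma(1+L_p)H\big)\sqrt{\gamma_T/T},\qquad \beta_T=B+\sigma\sqrt{2(\gamma_T+\log(1/\delta))}.\tag{1}$$

This bound gives no credit for offline data, and it does not tend to zero for Matérn kernels with $d\ge2\nu$. It is also false as stated, because smoothness of $V^*$ does not help to locate a good action. The strongest general kernel guarantee we know for discounted problems is due to Yeh et al. (2023). It assumes kernel transitions and costs at least $H^7$. Its authors ask whether $H^3$ is possible.

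**Contributions.**

**(1)** We give a bound with no $\beta_T$ and with the optimal horizon dependence for kernel transitions, over the whole range $0<\epsilon<H$. This answers the question of Yeh et al.

**(2)** The same theorem applies to Lipschitz transitions when only $Q^*$ lies in the RKHS. For the squared-exponential kernel it gives the $\tilde O(\epsilon^{-2})$ rate sought by Roy et al.

**(3)** For kernel transitions, the number of queries is within a logarithmic factor of the smallest design that completes the offline data. A corresponding lower bound holds for general kernels and offline designs.

**(4)** We prove minimax lower bounds, one of which refutes (1).

## 2. Related Work

The tabular benchmark is $H^3/\epsilon^2$ samples per state–action pair (Azar et al., 2013). Value iteration reaches it through variance reduction (Sidford et al., 2018) and truncated steps (Jin et al., 2024). Chen, Lu and Zhang (2026) cover every accuracy by combining optimistic iterates, dyadic differences and a pessimistic policy certificate. Our outer loop is a version of their scheme, and Lemma B.4 is a form of their variance bound. Their estimator samples every pair, which is impossible here.

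For $D$-dimensional linear MDPs, Kitamura et al. (2023) use variance-weighted designs to obtain $\tilde O(D^2H^3/\epsilon^2)$, for $\epsilon\le1/H$ and with a nonstationary policy. We borrow their weighting idea and the two-moment variance estimate of Zhou et al. (2021). Vakili et al. (2021a) showed that designs chosen without looking at outcomes admit narrow GP confidence bands. Fitting separate GPs on cells follows Janz et al. (2020). Kayal et al. (2025) and Maran et al. (2024) obtain optimal exponents of $\epsilon$ in episodic kernel and smooth MDPs, and Hu and Simchi-Levi (2026) study minimax regret for Sobolev kernels.

Wagenmaker and Pacchiano (2023) measure the cost of completing offline coverage in episodic linear MDPs. Theorem 4.3 is in that spirit, with kernels and variance weights. Chen (2026) bounds Bayesian regret by the information remaining after the offline phase.

The new ingredients here are a GP estimator that learns its own variance weights within the optimal budget, its use when only $Q^*$ is smooth, and the two-sided analysis of offline completion.

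## 3. Variance-Aware Active Collection with GP

### 3.1 Preliminaries

Consider an MDP $(\mathcal S,\mathcal A,P,r,\rho,\gamma)$ with $\gamma\in[1/2,1)$, and write $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$. Let $PF(z)$ and $\operatorname{Var}F(z)$ be the mean and variance of $F(s')$ under $P(\cdot|z)$. Thus $Q^*=r+\gamma PV^*$ and $J(\pi)=\mathbb E_\rho V^\pi$. We make the usual assumption that suprema and approximate maximizers over actions are measurable.

As in Roy et al. and Yeh et al., the learner may query any $z$. It receives a fresh reward $R$ with mean $r(z)$ and a next state $s'$. The offline dataset has $N\ge0$ transitions at arbitrary pairs. Given these pairs, their outcomes are independent and distributed as queries.

### 3.2 GP Modeling of Bellman Targets

Fix a kernel $k$ on $\mathcal Z$ with feature map $\phi$ and $k(z,z)\le1$. Fix also a partition of $\mathcal Z$ into $K$ cells, a known function $m$, and numbers $B\ge H$ and $\zeta\ge0$. Let $T$ be the budget per cell, and let $\gamma_T\ge1$ be a known bound on

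$$\tfrac12\log\det\big(I+(B^2/H)\mathbf K_A\big)$$

over all multisets $A$ of at most $T$ points from one cell. Here $\mathbf K_A$ is the Gram matrix. For $K=1$ this is the usual information gain at noise variance $H/B^2$.

In each cell take a $1/(B(N+T))$-net for the metric $\|\phi(z)-\phi(z')\|$, and let $\mathcal N<\infty$ be the total size of these nets. For accuracy $\epsilon$ and failure probability $\delta$, put

$$\iota=\log\frac{4\mathcal N(N+T)^2}{\delta},\qquad \ell=\lceil\log_2H\rceil,\qquad \ell'=\lceil\log_2(H/\epsilon)\rceil .$$

**Fit$(Y,b,v,\eta)$** takes a target $Y$ computed from a transition, a scale $b\in(0,H]$, and a function $v\ge b$ on $\mathcal Z$. Its threshold is $\theta=\eta^2/(400\iota b)$.

1. On each cell use an independent centered GP with covariance $(Bb/H)^2k$ and noise variance $v(z)$.
2. Condition on the offline fold reserved for this call. If $\zeta>0$, keep only its first $\lfloor4\gamma_T/\theta\rfloor$ transitions in each cell.
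3. While some $z$ has posterior variance $\sigma^2(z)>\theta v(z)$, query such a $z$, chosen without reference to the outcomes in this call.
4. Return the posterior mean $\mu$.

**Estimate$(F,Y,b,\eta)$** takes $F:\mathcal S\to[0,b]$ and learns $v$ before fitting $Y$.

1. Set $v=b+b^2$.
2. If $b>1$, repeat the following $\ell$ times. Let $f_1$ be Fit$(F(s'),b,v,\frac1{10})$ clipped to $[0,b]$, and let $f_2$ be Fit$(F(s')^2/(2b),b,v,\frac1{10})$. Replace $v$ by $b+(2bf_2-f_1^2)_++v/4$.
3. Return $\hat f=$ Fit$(Y,b,v,\eta)$ and the width $\beta=\eta v/b$.

### 3.3 Proposed Algorithm

The algorithm maintains an upper value $U$, a lower value $V$, and a policy that achieves at least $V$. Each stage halves the gap.

**Algorithm 1.** Start with $U=H$, $V=0$ and any deterministic $\pi$. For $u=H,H/2,H/4,\dots$, while $u>\epsilon$, set $\eta=u/(2000H\ell)$, $U_0=U$ and $V_0=V$. For $t=0,\dots,2^\ell-1$ do the following.

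1. If $t=0$, call Estimate$(U_0,\,R+\gamma U_0(s')-m(z),\,H,\eta)$ and set $\bar Q_0=m+\hat f+\beta$.
2. If $t>0$, let $2^j$ be the largest power of two dividing $t$, and let $F=U_{t-2^j}-U_t$. Call Estimate$(F,F(s'),2^ju/H,\eta)$ and set $\bar Q_t=\bar Q_{t-2^j}-\gamma(\hat f-\beta)$.
3. Let $G_t(s)=\sup_a\bar Q_t(s,a)$, and let $a_t(s)$ attain it within $\eta$. Set
$$U_{t+1}=\max\{U_t-u/H,\ \min\{U_t,G_t\}\}.$$
4. With $W_t$ from (2) and $x_t=\sup_s(U_t-W_t-V_t)(s)$, set
$$V_{t+1}=\max\{V_t,\ G_t-W_t-\gamma x_t\}.$$
Wherever $V_{t+1}(s)>V_t(s)$, set $\pi(s)=a_t(s)$.

End the stage with $U=U_{2^\ell}$ and $V=V_{2^\ell}$. After the last stage, output $\pi$.

To define $W_t$, write $t_j=2^j\lfloor t/2^j\rfloor$. For $j<\ell$ put $F_{t,j}=U_{t_{j+1}}-U_{t_j}$ and $b_j=2^ju/H<u$. Put $F_{t,\ell}=U_0$ and $b_\ell=H$. Then

$$W_t=7\eta\sum_{j=0}^{\ell}\big(H+4U_{t_{j+1}}-2F_{t,j}^2/b_j\big).\tag{2}$$

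The schedule of Fit calls is known in advance. Each offline transition is independently assigned to the fold of at most one call. A call of scale $b$ in stage $u$ receives it with probability $p=\min\{b/u,1\}/(6\ell'\ell^2)$.

## 4. Sample Complexity

### 4.1 Setting

Let $M$ be the number of active queries. Our upper bounds control $\|V^*-V^\pi\|_\infty$. Our lower bounds hold for the smaller quantity $J(\pi^*)-J(\pi)$.

### 4.2 Assumptions

Write $f\in\mathcal F(a,\kappa)$ if, on each cell, $f$ is uniformly within $\kappa$ of some $g$ with $\|g\|_k\le a$.

**Assumption B1.** Observed rewards lie in $[0,1]$.

**Assumption B2.** $Q^*-m\in\mathcal F(B,\zeta\epsilon)$.

**Assumption B3.** $PF\in\mathcal F(B/H,\zeta)$ whenever $\|F\|_\infty\le1$.

Two models satisfy B2 and B3.

*Lipschitz transitions.* Suppose $\|P(\cdot|z)-P(\cdot|z')\|_1\le L_p(\|s-s'\|+\|a-a'\|)$, as in Roy et al., and $\|Q^*\|_k\le B$ with $B\ge H\|1\|_k$. On a cell of diameter $h$, the function $PF$ is within $L_ph\|F\|_\infty$ of a constant. So we may take $m=0$ and $\zeta=L_ph$. No Bellman backup other than $Q^*$ needs to lie in the RKHS.

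*Kernel transitions.* Suppose $\|PF\|_k\le L\|F\|_\infty$, which follows from the assumption of Yeh et al. Suppose also that $r$ is known (take $m=r$) or that $\|r\|_k\le L$ (take $m=0$). Then $B=LH$ and $\zeta=0$ work for any partition, including $K=1$.

### 4.3 Main Results

**Theorem 4.1 (Sample complexity of Algorithm 1).** *There is a universal constant $C$ with the following property. Let $\epsilon\in(0,H)$ and $\delta\in(0,1)$. Assume B1–B3 and*

$$\epsilon\ge C\sqrt{H^3\ell^3\iota\,\gamma_T/T},\qquad \zeta H\ell\sqrt{\gamma_T}\le10^{-5}.\tag{3}$$

*Then Algorithm 1 makes at most $KT$ queries. With probability at least $1-\delta$, its deterministic stationary policy satisfies $\|V^*-V^\pi\|_\infty\le\epsilon$.*

For kernel transitions, choose $K=1$ and $\epsilon$ with equality in (3). Then for every budget $T$,

$$J(\pi^*)-J(\pi)\le C\sqrt{\frac{\ell^3\iota}{(1-\gamma)^3}\cdot\frac{\gamma_T}{T}},$$

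the bound being trivial when its right side is at least $H$.

The main difficulty is that regression transfers noise between pairs. The error at $z$ must reflect the variance at $z$, even when it is predicted from noisier samples elsewhere. The stopping rule $\sigma^2\le\theta v$ enforces this. Lipschitz transitions suffice because

$$r+\gamma PU_0=Q^*+\gamma P(U_0-V^*),$$

so the part of the target that may leave the RKHS shrinks from stage to stage.

For explicit rates, let $\mathcal Z\subset\mathbb R^{d'}$ be bounded and of dimension at most $d$. This means that it splits into $O(h^{-d})$ cells of diameter at most $h$ for each $h\le1$. By SE we mean $(1+e^{-\|z-z'\|^2/2})/2$, whose RKHS contains the constants and the usual squared-exponential space. Constants may depend on the kernel and the domain. We take $L_p\ge2$, and we take $L$ and $B/H$ above such a constant.

**Corollary 4.2 (Explicit rates).** *In each row below, $\tilde O(H^3/\epsilon^2)$ times the upper factor is a sufficient number of queries.*

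| | Model | Upper factor | Lower factor (Theorem 4.4) |
|---|---|---|---|
| (a) | Lipschitz, known rewards | $(L_pH^2/\epsilon)^d$ | the same |
| (b) | Lipschitz, $Q^*$ in a Matérn-$\nu$ ball | $\max\{(BH/\epsilon)^{1/\nu},L_pH\}^d$ | $\min\{(BH/\epsilon)^{1/\nu},L_pH^2/\epsilon\}^d$ |
| (c) | Lipschitz, $Q^*$ in an SE ball | $(L_pH)^d$ | $1$ |
| (d) | Kernel transitions, Matérn-$\nu$ | $(LH^2/\epsilon)^{d/\nu}$ | the same |
| (e) | Kernel transitions, SE | $1$ | $1$ |

Rows (d) and (e) improve on Yeh et al. by factors $H^{4+d/\nu}$ and $H^4$. Row (b) is tight for $\nu>1$ and all sufficiently small $\epsilon$. For a linear MDP with the standard normalization, both $\gamma_T$ and $\iota$ are $\tilde O(D)$. Theorem 4.1 then extends the rate of Kitamura et al. from $\epsilon\le1/H$ to all $\epsilon<H$, with a stationary policy.

We now account for the offline data. Let $\lambda_{\rm off}$ be the counting measure of its pairs, and let $v^*=H+\operatorname{Var}V^*$. For a finite measure $\lambda$ on $\mathcal Z$, set

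$$\Lambda^*=B^{-2}I+\int\frac{\phi\otimes\phi}{v^*}\,d(\lambda_{\rm off}+\lambda).$$

Call $\lambda$ a *$\theta$-completion* if $\langle\phi(z),(\Lambda^*)^{-1}\phi(z)\rangle\le\theta v^*(z)$ for all $z$. Let $M^*(\theta)$ be the infimum of the masses of all $\theta$-completions. This is the budget of an oracle that knows $v^*$ and may take fractional samples.

**Theorem 4.3 (Use of offline data).** *In Theorem 4.1, suppose $K=1$, $\zeta=0$ and $\epsilon\le1$. Let $M^*=M^*\big(c\epsilon^2/(H^3\iota\ell'^5)\big)$ for a small universal $c>0$. With probability at least $1-\delta$, the output is $\epsilon$-optimal and*

$$M\le M^*\big(1+\log(1+B^2M^*/H)\big).$$

In particular, no query is made when the log is already complete.

For the lower bounds, a learner is *correct* on a class if it returns, on every member, a stationary policy with gap at most $\epsilon$ with probability at least $3/4$. The policy may be randomized. The learner may be adaptive, with any finite cap on its queries.

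**Theorem 4.4 (Lower bounds).** *Let $\epsilon\le H/80$.*

*(i) For each row of the table there is a class of two-state MDPs of that type such that, for every offline design and correct learner, some member has $N+\mathbb EM\ge\Omega(H^3/\epsilon^2)$ times the lower factor.*

*(ii) Let $k_0\le1$ be any continuous kernel on a compact metric space $\mathcal X$ whose RKHS contains the constants, and let $B\ge2H(\|1\|_{k_0}+2)$. Let $k$ be the direct sum of $k_0$ and two constant blocks. Take any offline design on $\mathcal X$, together with at least $H^3/\epsilon^2$ samples in each constant block. There is a class satisfying B1–B3 with $K=1$ and $\zeta=0$, and a member of it, on which every correct learner has*

$$\mathbb EM\ge M^*(10^4\epsilon^2/H^3).$$

Thus Theorem 4.3 is optimal up to logarithmic factors in the accuracy and the query count.

**Corollary 4.5 (Failure of (1)).** *No learner that knows the transitions only through samples satisfies (1) under assumptions A1–A5 of Roy et al. The sample complexity $\tilde O(H^2/\epsilon^2)$ that they derive from it is also unattainable.*

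## 5. Concluding Remarks

Comparing GP uncertainty with the local transition variance gives the optimal horizon dependence for kernel transitions. The same comparison identifies what an offline dataset lacks. Our results concern samples and do not address the cost of maximizing over $\mathcal Z$. The dimension-dependent lower bounds use continuous actions. We do not know whether the factor $(L_pH)^d$ in row (c) is necessary.

## References

- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Chen (2026). Information-directed offline-to-online reinforcement learning. arXiv:2605.29405.
- Chen, Lu, Zhang (2026). Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.
- Hu, Simchi-Levi (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
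- Janz, Burt, González (2020). Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*.
- Jin, Karmarkar, Sidford, Wang (2024). Truncated variance reduced value iteration. arXiv:2405.12952.
- Kayal, Vakili, Toni, Bernacchia (2025). Near-optimal sample complexity in reward-free kernel-based reinforcement learning. *AISTATS*.
- Kitamura et al. (2023). Regularization and variance-weighted regression achieves minimax optimality in linear MDPs. *ICML*.
- Maran et al. (2024). Projection by convolution. arXiv:2405.06363.
- Roy, Kushwaha, Dukkipati (2026). Sample efficient active algorithms for offline reinforcement learning. arXiv:2602.01260.
- Scarlett, Bogunovic, Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Sidford, Wang, Wu, Yang, Ye (2018). Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492.
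- Srinivas, Krause, Kakade, Seeger (2010). Gaussian process optimization in the bandit setting. *ICML*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Vakili, Bouziani, Jalali, Bernacchia, Shiu (2021a). Optimal order simple regret for Gaussian process bandits. *NeurIPS*.
- Vakili, Khezeli, Picheny (2021b). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Wagenmaker, Pacchiano (2023). Leveraging offline data in online reinforcement learning. *ICML*.
- Yeh et al. (2023). Sample complexity of kernel-based Q-learning. *AISTATS*.
- Zhou, Gu, Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

# Appendix

## A. Notation and Standard Tools

Write $\mathcal LF(s,a)=F(s)-\gamma PF(s,a)$, so that $\mathcal LH=1$. We use two concentration inequalities for independent centered summands $X_i$.

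*Bernstein.* If $|X_i|\le a$ and the total variance is at most $w$, then $|\sum X_i|\le\sqrt{2w\iota}+2a\iota/3$ with probability at least $1-2e^{-\iota}$.

*Matrix Bernstein* (Tropp, 2012). For symmetric $n\times n$ matrices with $\|X_i\|\le a$ and $\|\sum\mathbb EX_i^2\|\le w$,

$$\Pr\Big(\big\|\textstyle\sum X_i\big\|\ge x\Big)\le2n\exp\big(-x^2/(2w+2ax/3)\big).$$

## B. Key Lemmas

Lemmas B.1 and B.2 concern calls with $\eta\le1$ and $4\gamma_T/T<\theta\le1$. Step 1 of Appendix C verifies this for every call.

**Lemma B.1 (Query count).** *Fit makes at most $4\gamma_T/\theta$ queries in each cell.*

**Role:** It bounds the cost whatever weights have been learned.

**Lemma B.2 (Weighted GP concentration).** *Let $f(z)=\mathbb E[Y|z]$ belong to $\mathcal F(2Bb/H,\kappa)$, with $\kappa=0$ if $\zeta=0$. Suppose $|Y-f(z)|\le b$ and $\operatorname{Var}(Y|z)\le2v(z)$. Conditionally on the past, with probability at least $1-2\mathcal Ne^{-\iota}$,*

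$$|\mu-f|\le\big(\eta/2+4\kappa\sqrt{\gamma_T}\big)\sqrt{v/b}\quad\text{on }\mathcal Z.$$

**Role:** It ties the error at a pair to the weight at that pair.

Let $\mathcal E$ be the event that this conclusion holds for every call whose hypotheses hold, with the values of $\kappa$ used in Appendix D.3.

**Lemma B.3 (Learned weights).** *Assume (3) and $\mathcal E$. In a stage with $V^*\le U_0\le\min\{H,V^*+u\}$, each call to Estimate satisfies*

$$|\hat f-\mathbb E[Y|\cdot]|\le\beta\le3\eta(1+\operatorname{Var}F/b).$$

*With $w=b+\operatorname{Var}F$, its final weight lies in $[w,3w]$, and all its weights lie in $[b,3b(1+b)]$.*

**Role:** It supplies Bernstein-type widths without prior knowledge of the variance.

**Lemma B.4 (Variance potential).** *If $\mathcal LU\ge0$, $\mathcal LU'\ge0$ and $F=U-U'\in[0,b]$, then*

$$1+\operatorname{Var}F/b\le\mathcal L\big(H+4U-2F^2/b\big).$$

**Role:** It makes the widths telescope along every policy.

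**Lemma B.5 (Greedy completion).** *Let $\Lambda_0\succeq B^{-2}I$, $\|\psi(z)\|^2\le1/H$ and $\theta\le1$. Starting from $\Lambda=\Lambda_0$, repeatedly add to $\Lambda$ a term $\psi(z)\otimes\psi(z)$ with $\langle\psi(z),\Lambda^{-1}\psi(z)\rangle>\theta$. Suppose a measure $\lambda$ of mass $a$, with $\Sigma=\int\psi\otimes\psi\,d\lambda$, satisfies $\langle\psi,(\Lambda_0+\Sigma)^{-1}\psi\rangle\le\theta/4$ everywhere. Then there are at most $a(1+\log(1+B^2a/H))$ additions.*

**Role:** It compares the queries with the best possible design.

## C. Proof of Main Theorem

We count the queries, establish the upper and lower certificates, and then show that their gap halves.

**Step 1: Budget.** Every call has $\eta\le1$ and $\eta^2\le b$, so $\theta\le1/(400\iota)$. Within one call to Estimate, the numbers $4\gamma_T/\theta$ sum to at most

$$1600\iota\gamma_Tb\,(200\ell+\eta^{-2})\le3200\iota\gamma_Tb/\eta^2.$$

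A stage calls Estimate once at scale $H$ and $2^{\ell-j-1}$ times at scale $b_j$ for each $j<\ell$. These scales sum to at most $H+\ell u\le2\ell H$. Since $\sum_uu^{-2}\le4/(3\epsilon^2)$,

$$\sum_{\text{Fit calls}}4\gamma_T/\theta<4\cdot10^{10}\,\ell^3\iota\gamma_TH^3/\epsilon^2\le T$$

when $C=2\cdot10^5$. Hence each call has $\theta>4\gamma_T/T$, and there are fewer than $T$ calls. Lemma B.1 gives $M\le KT$. Lemma B.2 gives $\Pr(\mathcal E)\ge1-\delta/2$.

The same count shows that the fold probabilities in a stage sum to at most $3\ell(1+\ell)/(6\ell'\ell^2)\le1/\ell'$. There are $\ell'$ stages, so the assignment is well defined.

**Step 2: Upper certificate.** Work on $\mathcal E$. We prove that each stage starts with $U-V\le u$, and that the values stay in $[0,H]$ and satisfy

$$\mathcal LU\ge r\ \text{ on }\mathcal Z,\qquad \mathcal LV(s,\pi(s))\le r(s,\pi(s))\ \text{ for all }s.\tag{4}$$

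This holds initially. Iterating (4) gives $V\le V^\pi\le V^*\le U$, so Lemma B.3 applies throughout the stage.

The update gives $0\le U_t-U_{t+1}\le u/H$, so $F_{t,j}\in[0,b_j]$. Also $U_t=U_0-\sum_{j<\ell}F_{t,j}$. Unrolling the definition of $\bar Q_t$ along the binary expansion of $t$ therefore gives

$$0\le\bar Q_t-r-\gamma PU_t\le6\eta\sum_{j=0}^\ell\big(1+\operatorname{Var}F_{t,j}/b_j\big).\tag{5}$$

If $U_t$ satisfies (4), then for every action

$$U_{t+1}\ge\min\{U_t,G_t\}\ge r+\gamma PU_t\ge r+\gamma PU_{t+1}.$$

So all the $U_t$ satisfy (4), and $0\le V^*\le U_t\le H$.

**Step 3: Lower certificate.** Apply Lemma B.4 to each term of (5), with $U'=0$ when $j=\ell$. At the pair $(s,a_t(s))$ this yields

$$G_t\le\bar Q_t+\eta\le r+\gamma PU_t+\mathcal LW_t.$$

Consequently, at that pair,

$$G_t-W_t-\gamma x_t\le r+\gamma P(U_t-W_t-x_t)\le r+\gamma PV_t\le r+\gamma PV_{t+1}.$$

This proves (4) where the policy changes, and it shows $V_{t+1}\le H$. At other states (4) persists because $V_{t+1}\ge V_t$.

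**Step 4: Halving the gap.** Let $\varphi(x)=\max\{x-u/H,\gamma x\}$. Since $U_{t+1}\le\max\{U_t-u/H,G_t\}$, the definition of $V_{t+1}$ gives

$$U_{t+1}-W_t-V_{t+1}\le\varphi(x_t).$$

Thus $x_{t+1}\le\varphi(x_t)+\|W_{t+1}-W_t\|_\infty$. The map $\varphi$ is increasing and 1-Lipschitz, and it equals $\gamma x$ for $x\le u$. Each summand in (2) lies in $[0,5H]$, so $0\le W_t\le70\eta\ell H$ and $x_0\le u$. Induction gives

$$U_{2^\ell}-V_{2^\ell}\le\gamma^{2^\ell}u+70\eta\ell H+\sum_{t=0}^{2^\ell-2}\|W_{t+1}-W_t\|_\infty.$$

Fix $j<\ell$. As $t$ increases, the sup-norm changes of $U_{t_{j+1}}$ total at most $2^\ell u/H\le2u$. The function $F_{t,j}^2/b_j$ lies in $[0,b_j]$ and changes at most $2^{\ell-j}$ times, so its changes also total at most $2u$. The term $j=\ell$ never changes. The last sum is therefore at most $84\eta\ell u$, and

$$U_{2^\ell}-V_{2^\ell}\le(e^{-1}+154/2000)u<u/2.$$

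This completes the induction. After the last stage, $V^*-V^\pi\le U-V\le\epsilon$. ∎

## D. Full Proofs

### D.1 Proof of Lemma B.1

Consider the first $n\le T$ queries in a cell. Removing the offline data only increases posterior variances. The determinant identity for successive variances (Srinivas et al., 2010), together with $(Bb/H)^2/v\le B^2/H$, gives

$$n\theta/2\le\sum_{i\le n}\log\big(1+\sigma_{i-1}^2(z_i)/v(z_i)\big)\le2\gamma_T.$$

So $n\le4\gamma_T/\theta<T$, and the count never reaches $T$. ∎

### D.2 Proof of Lemma B.2

Condition on the offline pairs, the fold assignment and all earlier calls. The design is then fixed, and its outcomes are independent. Work in one cell, with points $z_1,\dots,z_n$, where $n\le N+T$. Write $\phi_i=\phi(z_i)$ and $v_i=v(z_i)$, and set

$$\Lambda=(H/Bb)^2I+\sum_i\phi_i\otimes\phi_i/v_i,\qquad w_i(z)=\langle\phi(z),\Lambda^{-1}\phi_i\rangle/v_i.$$

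Then $\mu=\sum w_iY_i$ and $\sigma^2=\langle\phi,\Lambda^{-1}\phi\rangle\le\theta v$. The definition of $\Lambda$ and Cauchy–Schwarz give

$$\sum_iw_i(z)^2v_i\le\sigma^2(z),\qquad |w_i(z)|\le\sigma(z)\sqrt{\theta/b}.\tag{6}$$

*Bias.* We have $\phi-\sum w_i\phi_i=(H/Bb)^2\Lambda^{-1}\phi$, whose norm is at most $\sigma H/(Bb)$. So the RKHS part of $f$ contributes at most $2\sqrt{\theta v}$. If $\kappa>0$, then $n\le8\gamma_T/\theta$. By (6), the remainder of $f$ contributes at most

$$\kappa\big(1+\textstyle\sum|w_i|\big)\le\kappa\big(1+\sqrt{\theta vn/b}\big)\le4\kappa\sqrt{\gamma_Tv/b}.$$

*Noise.* Let $\xi(z)=\sum w_i(z)(Y_i-f(z_i))$. By (6), its variance is at most $2\sigma^2(z)$, and its summands are bounded by $\sigma(z)\sqrt{\theta b}\le\sigma(z)/\sqrt\iota$. Bernstein's inequality gives $|\xi|\le3\sqrt\iota\,\sigma$ at all net points of all cells, with the stated probability.

For general $z$, let $z'$ be its net point. Then

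$$\|\Lambda^{-1/2}(\phi(z)-\phi(z'))\|\le\varrho:=\frac{b}{H(N+T)}.$$

Since $\theta>1/T$, we get $\sigma(z')\le\sigma(z)+\varrho\le2\sqrt{\theta v(z)}$. The first inequality of (6) also holds with $\phi(z)-\phi(z')$ in place of $\phi(z)$. Hence $|\xi(z)-\xi(z')|\le\varrho\sqrt{nb}\le\sqrt{\theta b}$, and so $|\xi|\le7\sqrt{\iota\theta v}$ everywhere.

Finally, $9\sqrt{\iota\theta v}\le(\eta/2)\sqrt{v/b}$. ∎

### D.3 Proof of Lemma B.3

Initially $w\le v\le2w+b^2$. Suppose $v\ge w$ at the start of a round. Both moment targets have variance at most $\operatorname{Var}F$, because $x^2/(2b)$ is 1-Lipschitz on $[0,b]$. By B3, their means lie in $\mathcal F(Bb/H,\zeta H)$. Lemma B.2 and (3) bound both errors by $\frac1{16}\sqrt{v/b}$. Therefore

$$\big|(2bf_2-f_1^2)_+-\operatorname{Var}F\big|\le\sqrt{bv}/4\le v/4,$$

and the next weight lies in $[w,w+v/2]$. After $i$ rounds, $w\le v\le2w+2^{-i}b^2$. Since $2^\ell\ge b$, this proves both claims about the weights. When $b\le1$ they are immediate.

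In the final fit, $|Y-\mathbb E[Y|z]|\le b$ and $\operatorname{Var}(Y|z)\le2v$. For $t>0$ the mean is $PF\in\mathcal F(Bb/H,\zeta u)$. For $t=0$ it is

$$Q^*-m+\gamma P(U_0-V^*)\in\mathcal F(2B,2\zeta u).$$

Take $\kappa=2\zeta u$. By (3), $4\kappa\sqrt{\gamma_T}\le\eta/2$. The error is thus at most $\eta\sqrt{v/b}\le\beta\le3\eta w/b$. ∎

### D.4 Proof of Lemma B.4

We have $\mathcal LF\le\mathcal LU$, $\mathcal LU\ge0$ and $0\le F+\gamma PF\le2b$. Hence

$$\gamma\operatorname{Var}F\le\gamma PF^2-(\gamma PF)^2=(\mathcal LF)(F+\gamma PF)-\mathcal L(F^2)\le\mathcal L(2bU-F^2).$$

Now use $\gamma\ge1/2$ and $\mathcal LH=1$. ∎

### D.5 Proof of Lemma B.5

Write $D(X|\Lambda)=\log\det(I+\Lambda^{-1/2}X\Lambda^{-1/2})$, and let $X$ be the sum of the first $n$ additions. Monotonicity, the chain rule and $\log\det(I+A)\le\operatorname{tr}A$ give

$$n\theta/2\le D(X|\Lambda_0)\le D(\Sigma|\Lambda_0)+D(X|\Lambda_0+\Sigma)\le D(\Sigma|\Lambda_0)+n\theta/4.$$

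The eigenvalues $\tau_i$ of $\Lambda_0^{-1/2}\Sigma\Lambda_0^{-1/2}$ are at most $B^2a/H$, and

$$\sum_i\frac{\tau_i}{1+\tau_i}=\operatorname{tr}\big(\Sigma(\Lambda_0+\Sigma)^{-1}\big)\le a\theta/4.$$

The inequality $\log(1+\tau)\le(1+\log(1+\tau))\,\tau/(1+\tau)$ now bounds $D(\Sigma|\Lambda_0)$ by $(1+\log(1+B^2a/H))\,a\theta/4$. The claim follows. ∎

### D.6 Proof of Theorem 4.3

Let $\theta_*=c\epsilon^2/(H^3\iota\ell'^5)$, and fix a $\theta_*$-completion $\lambda$. Note that $H\le v^*\le H^2$ and $\ell\le\ell'$.

Rescale a Fit call by $H/b$. Its prior becomes $B^2k$, its noise becomes $\tilde v=(H/b)^2v\ge H$, and its queries are unchanged. Put $\alpha=\max\{1,\sup\tilde v/v^*\}$, $\alpha'=\sup v^*/\tilde v$ and $p_0=1/(6\ell'\ell^2)$. We claim that on $\mathcal E$,

$$8\alpha\alpha'\theta_*\le p\theta.\tag{7}$$

There are three cases. The symbol $\gtrsim$ hides universal constants.

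- *Final fit at $t=0$.* The functions $H+\operatorname{Var}U_0$ and $v^*$ are within a factor $2(1+u^2/H)$ of each other. So $\alpha\alpha'\le48\max\{1,u^2\}\le48u^2/\epsilon^2$, while $p\theta\gtrsim p_0u^2/(H^3\ell^2\iota)$.
- *Moment fits at $t=0$.* The bounds $b\le v\le3b(1+b)$ give $\alpha\alpha'\le3H(1+b)\le6H^2$, while $p\theta\gtrsim p_0/(H\iota)$.
- *Fits at $t>0$.* The same bounds give $\alpha\alpha'\le3H(1+u)$, while $p\theta\gtrsim p_0u/(H^2\ell^2\iota)$. Also $u/(1+u)\ge\epsilon^2/2$.

In each case $p\theta/(\alpha\alpha')\gtrsim\epsilon^2/(H^3\iota\ell'^5)$, which proves (7) for small $c$. The same lower bounds on $p\theta$, with $\theta\le1/(400\iota)$, show deterministically that $p\ge10\iota\theta_*$.

For each offline pair let $A_i=(\Lambda^*)^{-1/2}(\phi_i\otimes\phi_i/v_i^*)(\Lambda^*)^{-1/2}$. These operators act on a space of dimension at most $N$, with $\|A_i\|\le\theta_*$ and $\sum A_i\preceq I$. They do not depend on the learned weights. Let $\chi_i$ indicate membership in the fold. Matrix Bernstein gives $\|\sum(\chi_i-p)A_i\|\le p/2$, except with probability at most

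$$2Ne^{-p/(10\theta_*)}\le2Ne^{-\iota}.$$

So this holds for all folds with probability at least $1-\delta/2$.

On this event and $\mathcal E$, put $\psi=\phi/\sqrt{\tilde v}$. Then

$$B^{-2}I+\sum_i\chi_i\,\psi_i\otimes\psi_i+p\int\psi\otimes\psi\,d\lambda\succeq\frac p{2\alpha}\Lambda^*.$$

The quadratic form of the inverse of the left side at any $\psi(z)$ is at most $2\alpha\alpha'\theta_*/p\le\theta/4$. Apply Lemma B.5 to $p\lambda$ and sum over the calls, using $\sum p\le1$. This gives the bound with the mass of $\lambda$ in place of $M^*$. Let that mass decrease to $M^*$ and use continuity of probability. ∎

### D.7 Proof of Corollary 4.2

We bound $\gamma_T$ by finite-dimensional projection, as in Vakili et al. (2021b). Suppose the features of a cell lie within $\tau$ of an $n$-dimensional subspace. Splitting the Gram matrix into its projected and residual parts gives

$$\log\det\big(I+(B^2/H)\mathbf K_A\big)\le n\log(1+TB^2)+T\tau^2B^2/H.$$

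A stationary kernel has features $e^{i\omega\cdot z}$ in $L^2$ of its spectral measure. The Taylor polynomial of degree $q-1$ about a point of the cell has error at most $(h|\omega|)^q/q!$. These polynomials span at most $q^{d'}$ dimensions.

For Matérn kernels the spectral density is of order $(1+|\omega|^2)^{-\nu-d'/2}$. Take $q=\lfloor\nu\rfloor+1$, and use the polynomial for $|\omega|\le1/h$ and zero elsewhere. Integrating gives $\tau^2=O(h^{2\nu})$, so we may take

$$\gamma_T=O\big(\log(TB)+Th^{2\nu}B^2/H\big).$$

For SE, Gaussian moments give $\tau^2\le O(1)^q/q!$, and the constant term adds one dimension. Taking $q=O(\log(TB))$ makes $\gamma_T$ polylogarithmic. Both feature maps are Hölder, so $\iota=O(\log(KB(N+T)/\delta))$.

The first condition in (3) therefore holds with $T=\tilde O(H^3/\epsilon^2)$ and polylogarithmic $\gamma_T$. For Matérn kernels this requires $1/h$ to exceed $(BH/\epsilon)^{1/\nu}$ by a polylogarithmic factor. For Lipschitz transitions, the second condition requires $1/h$ to exceed $L_pH$ by such a factor. With $K=O(h^{-d})$ we obtain rows (b)–(e).

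For row (a), take $k\equiv1$, $m=r$, $B=H$ and $\zeta=L_phH/\epsilon$. On each cell, $Q^*-r=\gamma PV^*$ is within $\zeta\epsilon$ of a constant in $[0,H]$. So B2 and B3 hold, and (3) is met with $1/h=\tilde O(L_pH^2/\epsilon)$. ∎

### D.8 Proof of Theorem 4.4

We combine the self-loop construction of Azar et al. (2013) with bump functions as in Scarlett et al. (2017).

**The instances.** Let $\mathcal S=\{0,1\}$ and $\mathcal A=\mathcal X\cup\{\circ\}$. The reward equals the state, state $0$ is absorbing, and the initial state is $1$. Put $q=1/(2H)$ and $\Delta=20\epsilon/H^2\le q/2$. In the MDP $\mathcal M_f$, action $x\in\mathcal X$ leaves state $1$ with probability $q-f(x)$, and action $\circ$ leaves it with probability $q-\Delta/2$. The null instance is $f=0$. An *alternative* has $\max f=\|f\|_\infty=\Delta$.

The three *blocks* of $\mathcal Z$ are $\{1\}\times\mathcal X$, $\{(1,\circ)\}$ and $\{0\}\times\mathcal A$. For $\|F\|_\infty\le1$,

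$$PF=(\text{a blockwise constant bounded by }1)+(F(1)-F(0))\,f,\tag{8}$$

where $f$ is extended by zero outside the first block.

**Testing.** A policy with exit probability $y$ has value $(1/H+\gamma y)^{-1}$. On $[0,q]$ this decreases with slope at least $2H^2/9$ in magnitude. Exceeding the optimal exit probability by $\Delta/4$ thus loses at least $\Delta H^2/18>\epsilon$. For a correct learner, the event $\{\pi(\circ|1)>1/2\}$ must therefore have probability at least $3/4$ under the null and at most $1/4$ under every alternative.

One sample at $(1,x)$ has relative entropy at most

$$\frac{f(x)^2}{(q-f(x))(1-q+f(x))}\le7Hf(x)^2,$$

and other samples have none. Let $\lambda$ be the expected counting measure of the queries under the null, so its mass is $\mathbb EM$. The chain rule and data processing give, for every alternative in the class,

$$\int f^2\,d(\lambda_{\rm off}+\lambda)\ge\frac{\mathrm{kl}(3/4,1/4)}{7H}\ge\frac1{14H}.\tag{9}$$

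**Part (i).** Take $\mathcal X=[0,1]^d$ and $\circ=(2,\dots,2)$, so the blocks are at distance at least one from each other. Fix a smooth 3-Lipschitz function $g:\mathbb R^{d+1}\to[0,1]$ with $g(0)=1$, supported in the open ball of radius $1/2$. For $h\le1$, a grid in the first block gives at least $h^{-d}$ alternatives $\Delta g((z-z_j)/h)$ with disjoint supports. Summing (9) over them yields

$$N+\mathbb EM\ge\frac{h^{-d}}{14H\Delta^2}=\frac{h^{-d}H^3}{5600\,\epsilon^2}.$$

The transitions are $L_p$-Lipschitz when $h\ge6\Delta/L_p$.

The Matérn norm is equivalent to the Sobolev norm of order $\nu+(d+1)/2$. By scaling, each bump has norm $O(\Delta h^{-\nu})$. The block indicators have norm $O(1)$. By (8), there is a constant $C'$ such that $\|r\|_k$, $\|PF\|_k$ and $\|Q^*\|_k/H$ are at most $C'(1+\Delta h^{-\nu})$. This is at most $L=B/H$ when $L\ge2C'$ and $h\ge(2C'\Delta/L)^{1/\nu}$.

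Both lower limits on $h$ are at most one. Choosing the first, the larger of the two, or the second gives rows (a), (b) and (d), respectively. For rows (c) and (e), let $\mathcal X$ be a single point and $f=\Delta$. All norms on the four-point set $\mathcal Z$ are equivalent, and (9) gives $\Omega(H^3/\epsilon^2)$.

**Part (ii).** Let $k$ equal $k_0$ on the first block, $1$ on each of the other blocks, and $0$ across blocks. Take the null and all alternatives with $\|f\|_{k_0}\le B/(4H)$. By (8),

$$\|PF\|_k\le\|1\|_{k_0}+2+2\|f\|_{k_0}\le B/H,$$

so B1–B3 hold with $m=r$.

We show that $\lambda$ is a completion for the null. On the first block, $H\le v^*\le3H/2$. Let $g$ be supported on this block with $\langle g,\Lambda^*g\rangle\le1$. Then $f=g/(5H)$ satisfies

$$\|f\|_{k_0}\le\frac B{4H},\qquad \int f^2\,d(\lambda_{\rm off}+\lambda)\le\frac3{50H}<\frac1{14H}.$$

If $\|f\|_\infty\ge\Delta$, then scaling $f$ down and possibly changing its sign produces an alternative that violates (9). Hence $\|g\|_\infty<100\epsilon/H$. Taking the supremum over such $g$ gives

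$$\langle\phi,(\Lambda^*)^{-1}\phi\rangle\le10^4\epsilon^2/H^2\le(10^4\epsilon^2/H^3)\,v^*$$

on the first block. On each constant block, the offline samples alone bound the left side by $(\epsilon^2/H^3)v^*$. So $\lambda$ is a $10^4\epsilon^2/H^3$-completion, and $\mathbb EM\ge M^*(10^4\epsilon^2/H^3)$. ∎

### D.9 Proof of Corollary 4.5

Use the class of row (a) with $d=1$, $H=2$, $L_p=2$ and any fixed $N$. Rewards are bounded and transitions are Lipschitz, so A1 and A3 hold. For the squared-exponential kernel on the two states, $\|V^*\|_k=O(1)$ and $\gamma_T=O(\log T)$, so A2 holds. Assumption A4 only specifies how the learner forms its targets, and A5 holds for every bounded kernel.

At $\delta=1/4$, bound (1) would then give a correct learner using $\tilde O(\epsilon^{-2})$ transitions. Theorem 4.4 requires $\Omega(\epsilon^{-3})$, a contradiction for small $\epsilon$. The two-action class of row (e) also satisfies A1–A5, with $B=O(H)$, and it requires $\Omega(H^3/\epsilon^2)$ transitions. ∎
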